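\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal{N}}
\newcommand{\gu}{\mathtt{gu}}
\newcommand{\Nb}{\mathtt{Nb}}
\newcommand{\Acc}{\mathtt{Acc}}
\newcommand{\vp}{\mathtt{vp}}
\newcommand{\envy}{\mathtt{envy}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{obs}{Observation}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Number of Links to Cut to Stabilize Liquid Democracy in a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may hand her vote to a neighbor in a social network, who may hand it on in turn. Escoffier, Gilbert and Pass-Lanneau modeled this process as a game in which each voter ranks her possible final representatives. They proved that trees are the only connected networks on which a pure Nash equilibrium exists for all preferences. Any network can thus be stabilized by cutting it down to a spanning forest, which destroys almost all the links of a dense network. We ask how many links really have to be cut once the preferences are known.

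We show that for $n$ voters the worst-case answer is $n^{4/3}$, up to logarithmic factors. For every network and every profile of strict preferences, deleting $O(n^{4/3}\log^6 n)$ links creates an equilibrium, and some instances require $\Omega(n^{4/3})$ deletions. For complete networks the worst case is $\Theta(n\log n)$. The gap is explained by induced paths: if they have at most $p\ge2$ vertices, the worst case is $n\cdot\min\{p,n^{1/3}\}$, again up to logarithmic factors.
\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets each member of an electorate vote, abstain, or name a proxy. Proxies can name proxies, and the voter who finally casts a ballot is called the \emph{guru} of everyone whose vote has reached her. When LD is run on a Social Network (SN), votes travel along the links of the network. A voter then depends on the intermediaries between herself and her guru, and these intermediaries may prefer other gurus.

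Escoffier, Gilbert and Pass-Lanneau~\cite{EGP19} showed that this dependence can rule out any stable outcome. In their delegation game a pure Nash equilibrium always exists on a tree, while every SN with a cycle has a preference profile without one. Deciding existence is NP-complete, even on complete SNs.

\paragraph{Aim of this paper.}
These results tell us when stability can fail, but not by how much. Suppose that a platform may disable some links, in the light of the voters' preferences, so that an equilibrium exists. How many links must it disable? Equivalently, how few pairs of neighbors can be left in which one would rather have the guru of the other? The theorem on trees gives the upper bound $m-n+1$ for a connected SN with $n$ voters and $m$ links, which can be quadratic in $n$. Disjoint copies of an unstable triangle give the lower bound $\lfloor n/3\rfloor$. To our knowledge the question has not been studied, and no better bounds were available.

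\paragraph{Our results.}
Neither bound has the right order. Our main result is that $O(n^{4/3}\log^6 n)$ deletions suffice for every SN and every profile, and that $\Omega(n^{4/3})$ are sometimes necessary. In particular, an SN whose average degree is much larger than $n^{1/3}\log^6n$ can always be stabilized while keeping almost all of its links. For complete SNs we obtain the exact order of the worst case, $\Theta(n\log n)$. We also show that $O(np\log n)$ deletions suffice when induced paths have at most $p$ vertices, which is tight up to the logarithm for $2\le p\le n^{1/3}$. The upper bound for complete SNs comes with a polynomial-time algorithm. The other upper bounds are existence results. In all of them the remaining network is allowed to be disconnected.

\section{Related Work}

\textit{When do delegation games have equilibria?} Bloembergen, Grossi and Lackner~\cite{BGL19} proved existence in several games where voters seek accurate gurus. The ordinal model that we use is that of~\cite{EGP19}, where the guru sets of equilibria on a complete SN are identified with the kernels of a digraph. The same authors obtained existence on complete SNs for restricted preferences, such as single-peaked ones~\cite{EGP20}. Pure equilibria can also fail to exist when voters value power~\cite{ZG21} or use default delegations~\cite{BCG26}. Our main bound restricts neither the SN nor the preferences.\medskip

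\textit{What can be guaranteed when there is no equilibrium?} The closest work on LD is that of Noel, Suzuki and Vetta~\cite{NSV21}. In a model with cardinal utilities where anyone can delegate to anyone, they determine the optimal trade-off between welfare and approximate stability in mixed strategies. We keep pure strategies and ordinal preferences, and we modify the network instead. This measure of instability is borrowed from the edge-stabilizers of matching and bargaining games~\cite{BCKPS15,KS17}. It is also the analogue of counting blocking pairs in the roommates problem~\cite{ABM05,GM26}. What distinguishes LD is that a vote reaches its guru along a path, all of whose vertices must share that guru. These paths are the source of the exponent $4/3$.\medskip

\textit{Where do the tools come from?} The lower bound for complete SNs starts from Erd\H{o}s's observation that random tournaments have no small dominating set~\cite{Erd63}. The upper bounds use multiplicative weights~\cite{AHK12}. They also use an entropy potential to limit how much of a fractional solution can be destroyed by successive deletions, an idea from decremental matching~\cite{JJST22,CST23}. Our cut lemma is a variant of region growing~\cite{LR99}, in the spirit of the $O(n^2/\ell^2)$ bound of Even and Tarjan~\cite{ET75} on a cut between two vertices at distance $\ell$. We prove the versions that we need.

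\section{Notations and Settings}

\subsection{Delegation functions and envy}

We follow the model of~\cite{EGP19}. The SN is a simple undirected graph $G$ on a set $\V$ of $n$ voters, and its edges are called links. We write $\Nb(v)$ for the set of neighbors of $v$, and $\Nb[S]$ for a set $S$ together with all its neighbors. Each voter $u$ has a strict linear order $\succ_u$ on $\V\cup\{0\}$, in which $u$ stands for voting and $0$ for abstaining. She is an \emph{abstainer} if $0\succ_u u$. She \emph{accepts} the voters of $\Acc(u)=\{g: g\succ_u u\text{ and }g\succ_u0\}$.

A \emph{delegation function} $d$ gives each voter $u$ a value in $\Nb(u)\cup\{u,0\}$. The guru $\gu(u)$ is the voter $g$ with $d(g)=g$ reached by iterating $d$ from $u$. If there is none, then $\gu(u)=0$. The voters of $C_g=\{u:\gu(u)=g\}$ are the \emph{followers} of $g$, and $\vp(g)=|C_g|$ is her voting power.

We call $d$ \emph{rational} if $\gu(u)\succeq_u u$ and $\gu(u)\succeq_u0$ for all $u$. A voter $u$ \emph{envies} a neighbor $v$ if $\gu(v)\succ_u\gu(u)$. Let $\envy(d)$ be the number of links on which at least one end envies the other. In these terms, the \emph{equilibria} of~\cite{EGP19} are the rational delegation functions with $\envy(d)=0$.

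\subsection{The problem investigated}

\noindent\fbox{\parbox{0.97\columnwidth}{
\textbf{STABILIZATION}\\
\emph{INSTANCE:} An SN $G$ and a preference profile $P$.\\
\emph{SOLUTION:} A set $F$ of links such that $(G-F,P)$ has an equilibrium.\\
\emph{MEASURE:} $|F|$, whose minimum is denoted by $\tau(G,P)$.}}

\begin{example}
In the \emph{3-cycle} of~\cite{EGP19}, three pairwise adjacent non-abstainers each accept only the next one in cyclic order. There is no equilibrium. If voters $2$ and $3$ vote and $1$ delegates to $2$, the only envy is that of $2$ towards $3$. Deleting this link gives an equilibrium, so $\tau=1$.
\end{example}

\begin{obs}
$\tau(G,P)$ is the minimum of $\envy(d)$ over all rational $d$.
\end{obs}
\begin{proof}
A link that carries a delegation joins two voters with the same guru. Hence deleting the links with envy leaves a rational $d$ feasible and makes it an equilibrium. Conversely, an equilibrium of $G-F$ is rational in $G$, and all its links with envy lie in $F$.
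\end{proof}

We use this description of $\tau$ from now on.

\subsection{Summary of results and outline of the paper}

Table~\ref{tab} lists our bounds. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:short} proves the upper bounds for SNs with short induced paths and introduces the tools for the main theorem, which is proved in Section~\ref{sec:general}.

\begin{table}[!h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Type of SN & Lower bound & Upper bound\\
\hline
Complete & $\Omega(n\log n)$ & $n\log_2n$\\
Induced paths of $\le p$ vertices, $2\le p\le n^{1/3}$ & $\Omega(np)$ & $O(np\log n)$\\
Arbitrary & $\Omega(n^{4/3})$ & $O(n^{4/3}\log^6n)$\\
\hline
\end{tabular}
\caption{\label{tab}The largest value of $\tau$ over instances with $n$ voters.}
\end{table}

\section{Stabilization: lower bounds}\label{sec:lower}

\subsection{Complete social networks}

\begin{theorem}\label{th:lowcomplete}
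There are profiles on the complete SN with $\tau=\Omega(n\log n)$.
\end{theorem}
\begin{proof}
Let $n$ be large and $k=\lfloor(\log_2n)/10\rfloor$. Draw a uniformly random tournament on $\V$. Each voter ranks her out-neighbors in random order, then herself, then the other voters in random order, then $0$. Fix a set $A$ of $k$ voters and a voter $h$. The voters outside $A\cup\{h\}$ rank this set uniformly and independently. They also independently accept nobody in $A$, each with probability $2^{-k}$. By Chernoff bounds, each of the following fails with probability $\exp(-\Omega(n^{0.9}))$:
\begin{itemize}
\item[(a)] at least $n/2^{k+1}$ voters outside $A$ accept nobody in $A$;
\item[(b)] at most $2n/k$ voters rank $h$ at least as high as every member of $A$.
\end{itemize}
There are at most $n^{k+1}$ choices of $(A,h)$, so we can fix a profile in which (a) and (b) always hold.

Let $d$ be rational with $\envy(d)\le n\log_2n$, and let $g_1,\dots,g_r$ be its gurus by nonincreasing voting power. Nobody abstains, so (a) gives $r\ge k$. Of any two gurus, one accepts the other and envies all her followers. Hence
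\begin{equation}\label{eq:pairs}
\envy(d)\ge\sum_{j=1}^r(j-1)\vp(g_j),
\end{equation}
and in particular $r=O(\sqrt{n\log n})$. Take $A=\{g_1,\dots,g_k\}$. The voters given by (a) follow gurus outside $A$, so $\vp(g_k)\ge n/(2^{k+1}r)\ge n^{1/3}$. A voter who prefers a member of $A$ to her own guru therefore envies at least $n^{1/3}$ voters. There are at most $2\,\envy(d)/n^{1/3}\le n/k$ such voters. By (b), every guru then has voting power at most $3n/k$. So at least $n/2$ voters follow gurus of index greater than $k/6$, and \eqref{eq:pairs} gives $\envy(d)\ge(k/6-1)n/2$.
\end{proof}

\subsection{Arbitrary social networks}

The next instance is a 3-cycle of long and wide corridors. Stopping a delegation inside a corridor is expensive because the corridor is wide. Forcing it through against the wishes of the intermediaries is expensive because the corridor is long.

\begin{theorem}\label{th:low}
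For all integers $\ell\ge1$ and $n\ge36\ell^3$, there is an instance with $n$ voters and $\tau\ge n\ell/23$ whose induced paths have at most $3\ell+6$ vertices. In particular, there are instances with $\tau=\Omega(n^{4/3})$.
\end{theorem}
\begin{proof}
Let $w=\lfloor n/(9\ell)\rfloor\ge4\ell^2$. Split the voters into layers $V_i^0,\dots,V_i^{\ell+1}$ for $i\in\mathbb Z/3\mathbb Z$. The layer $V_i^{\ell+1}$, called \emph{hub} $i$, has at least $\ell w$ voters, and the other layers have exactly $w$. We call $V_i^1\cup\dots\cup V_i^\ell$ \emph{corridor} $i$. Join $V_i^j$ completely to $V_i^{j+1}$ for $0\le j\le\ell$, and join hub $i-1$ completely to corridor $i$. Voters of the same layer have the same neighbors, so an induced path on four or more vertices meets each of the $3\ell+6$ layers at most once.

There are no abstainers, and the preferences are as follows:
\begin{itemize}
\item the voters of $V_i^0$ accept nobody;
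\item the voters of hub $i$ accept exactly $V_i^0$;
\item the voters of corridor $i$ accept exactly $V_{i-1}^0\cup V_i^0$, and rank all of $V_{i-1}^0$ above all of $V_i^0$.
\end{itemize}
Suppose that $d$ is rational and $\envy(d)<\ell^2w/2$. A voter has \emph{type} $i$ if her guru lies in $V_i^0$. Hub $i$ is \emph{full} if at least half of its voters have type $i$.

\emph{If hub $i-1$ is full, then hub $i$ is not.} Otherwise, take the delegation chain of a voter of type $i$ in hub $i$. It stays within $V_i^0$, corridor $i$, hub $i$ and corridor $i+1$. Corridor $i+1$ has no link to $V_i^0$ or to corridor $i$, so the chain meets all $\ell$ layers of corridor $i$. Each of these $\ell$ intermediaries envies at least $\ell w/2$ voters of hub $i-1$, a contradiction.

\emph{If hub $i-1$ is not full, then hub $i$ is.} More than $\ell w/2$ voters of hub $i-1$ vote themselves, and they envy every voter of type $i-1$ in corridor $i$. Hence this corridor has fewer than $\ell\le w/4$ voters of type $i-1$. Suppose that hub $i$ is not full, and let $V_i^j$ be the first layer in which fewer than half of the voters have type $i$. Then $j\ge1$, and at least $w/4$ voters of $V_i^j$ vote themselves. Each of them envies at least $w/2$ voters of $V_i^{j-1}$. So $\envy(d)\ge w^2/8\ge\ell^2w/2$, a contradiction.

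Full and non-full hubs cannot alternate around a cycle of length three. Therefore $\tau\ge\ell^2w/2\ge n\ell/23$, where we used $w\ge\frac45\cdot\frac n{9\ell}$.
\end{proof}

\section{Social networks with short induced paths}\label{sec:short}

\subsection{Complete social networks}

The basic idea of the upper bounds is already visible on a complete SN.

\begin{theorem}\label{th:complete}
If the SN is complete, a rational $d$ with $\envy(d)\le n\log_2n$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Initially all non-abstainers are undecided and have weight $1$. Among the undecided voters, let $a_v$ be the total weight of those who accept $v$, and $b_v$ the total weight of those whom $v$ accepts. The weighted sum of the numbers $a_v-b_v$ is zero, so some undecided $v$ has $a_v\ge b_v$. Make $v$ a guru, and declare $v$ and all voters who accept her decided. Then double the weights of the undecided voters of $\Acc(v)$. Repeat until nobody is undecided.

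The total undecided weight never increases. So each guru is accepted by at most $\log_2n$ earlier gurus, and by construction she is accepted by no later one. Give every other voter her favorite option among the gurus and $0$. The result is rational, only gurus can be envious, and each voter is envied by at most $\log_2n$ of them.
\end{proof}

\subsection{Territories, debts and credits}

In other SNs we must commit whole paths of intermediaries. We maintain a rational delegation function, a set of \emph{frozen} voters, and a \emph{territory} $H_g\subseteq\V$ for each non-abstainer $g$, such that:
\begin{itemize}
\item[(i)] every voter who receives a delegation from another voter is frozen;
\item[(ii)] $C_g\subseteq H_g$, and every voter of $H_g\setminus C_g$ is unfrozen and prefers $g$ to her current guru.
\end{itemize}
At the start the non-abstainers vote, the abstainers abstain, nobody is frozen, and $H_g=\{g\}\cup\{u:g\in\Acc(u)\}$. Each \emph{pair} $(v,g)$ of a voter and a non-abstainer has a \emph{debt} $D(v,g)$, initially $0$. There are two operations.

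A \emph{move} $(g,S)$ is given by a nonempty set $S\subseteq H_g$ such that every component of $G[S]$ meets $C_g$. The voters of $\Nb[S]\cap H_g$ who do not yet follow $g$ become followers, by delegating to neighbors in $S$ along a forest rooted in $S\cap C_g$. The voters of $S$ become frozen. For each $h\ne g$, we then make two updates, in this order.
\begin{itemize}
\item For each $v\in H_h$, increase $D(v,h)$ by the number of $x\in S\cap H_h\cap\Nb(v)$ with $h\succ_xg$.
\item Remove from $H_h$ the voters of $S$, and the voters $x\in\Nb[S]\cap H_g$ with $g\succ_xh$.
\end{itemize}
Thus $D(v,h)$ counts frozen neighbors who will envy $v$ if she ends up following $h$. The voters who change their delegation in a move were unfrozen, so nobody else changes guru. Conditions (i) and (ii) are preserved, and gurus only improve.

A \emph{pruning} removes from $H_g$ a set $Y\subseteq H_g\setminus C_g$. We say that it \emph{severs} the links between $Y$ and $H_g\setminus Y$. This is only bookkeeping, and $G$ is not modified. Under both operations, $H_g$ and $H_g\setminus C_g$ can only shrink.

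\begin{obs}\label{obs:account}
At any time, if $u$ envies $v$, then $g=\gu(v)$ is a voter and one of the following holds: $u\in H_g\setminus C_g$; or $u$ was counted in $D(v,g)$; or a pruning of $H_g$ severed the link $uv$.
\end{obs}
\begin{proof}
By rationality $g\in\Acc(u)$, so $u$ was initially in $H_g$. The voter $v$ has always been in $H_g$. If a pruning removed $u$, it severed $uv$. If a move $(h,S)$ removed $u$, then $g\succ_uh$ because gurus only improve. Hence $u\in S$, and $u$ was counted in $D(v,g)$.
\end{proof}

The next fact is immediate from the definition of a move. It says that if freezing $x$ for $g$ would add to the debt of $(v,h)$, then freezing $v$ for $h$ would take $x$ away from $g$.

\begin{obs}\label{obs:recip}
Let $x\in H_g\cap H_h$ with $h\succ_xg$, and let $v\in H_h\cap\Nb(x)$. Every move $(h,S)$ with $v\in S$ removes $x$ from $H_g$.
\end{obs}

We measure the damage done by such removals with an entropy. Let $\F$ be a family of subsets of a finite set whose elements $x$ have coefficients $\alpha_x>0$, equal to $1$ unless stated otherwise. Put $\varphi(y)=y(1-\ln y)$ and $\varphi(0)=0$. The \emph{credit} of $\F$ is
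\[
K(\F)=\max\sum_x\alpha_x\,\varphi\bigl(\Pr[x\in Q]\bigr),
\]
where the maximum is over all distributions of a random member $Q$ of $\F$. We set $K(\emptyset)=0$. To \emph{draw} from $\F$ means to use a fixed maximizing distribution. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_{x\in\V}\varphi\bigl(\Pr[x\in Q]\bigr)\le r(1+\ln n)\quad\text{if always $Q\subseteq\V$ and $1\le|Q|\le r$.}
\end{equation}

\begin{lemma}\label{lem:credit}
Let $Q$ be drawn from $\F$. If $\F'\subseteq\F$ and no member of $\F'$ meets a set $Z$, then $K(\F')\le K(\F)-\sum_{x\in Z}\alpha_x\Pr[x\in Q]$.
\end{lemma}
\begin{proof}
If $\F'$ is empty, use $\varphi(y)\ge y$. Otherwise, mix the maximizing distributions of $\F$ and $\F'$ with probabilities $1-\varepsilon$ and $\varepsilon$. Outside $Z$ use the concavity of $\varphi$. On $Z$ use the identity $\varphi((1-\varepsilon)y)=(1-\varepsilon)\varphi(y)-(1-\varepsilon)y\ln(1-\varepsilon)$. This gives
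\[
K(\F)\ge(1-\varepsilon)K(\F)+\varepsilon K(\F')-(1-\varepsilon)\ln(1-\varepsilon)\sum_{x\in Z}\alpha_x\Pr[x\in Q].
\]
Subtract $(1-\varepsilon)K(\F)$, divide by $\varepsilon$, and let $\varepsilon\to0$.
\end{proof}

\subsection{The bound in terms of induced paths}

\begin{theorem}\label{th:induced}
If every induced path of $G$ has at most $p$ vertices, then $\tau(G,P)\le3np(1+3\ln n)$ for every profile $P$.
\end{theorem}
\begin{proof}
At the start and after each move, prune from each $H_g$ all voters not connected to $g$ in $G[H_g]$ (all of $H_g$ if $g\notin H_g$). This removes no follower and severs no link. Note that $g\in H_g$ implies $g\in C_g$, by (ii) and rationality.

Call $(v,g)$ \emph{open} if $v\in H_g$ and $v$ is unfrozen. Only open pairs can gain debt. Indeed, if $v\in H_g$ is frozen, then all her neighbors in $H_g$ follow $g$, and by (ii) they lie in no territory of a guru they like less. Let $\F(v,g)$ be the family of vertex sets of the induced paths from $g$ to $v$ in $G[H_g]$. It can only shrink, and it is nonempty for open pairs. Put
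\[
z(v,g)=\exp\Bigl(\frac{D(v,g)}{3p}+\frac{K(\F(v,g))}p\Bigr).
\]
By \eqref{eq:jensen}, the sum of $z$ over the open pairs is initially at most $en^3$.

Choose two open pairs $(v,g)$ and $(v',h)$ independently, with probabilities proportional to $z$. Draw $Q$ and $Q'$ independently from their families, and consider the effect of the move $(g,Q)$ on $(v',h)$. The debt increases by
\[
\delta=|\{x\in Q\cap H_h\cap\Nb(v'):h\succ_xg\}|.
\]
By Observation~\ref{obs:recip} and Lemma~\ref{lem:credit}, the credit decreases by at least
\[
\gamma=\mathbb E_{Q'}\,|\{x\in Q'\cap H_g\cap\Nb(v):g\succ_xh\}|.
\]
By symmetry, $\mathbb E\delta=\mathbb E\gamma$. As $\delta,\gamma\in[0,p]$, the value $z(v',h)$ is multiplied by at most $e^{\delta/(3p)-\gamma/p}\le1+(\delta-\gamma)/(2p)$, and this bound has expectation $1$. So some move $(g,Q)$ does not increase the sum of $z$ over the pairs that were open before it. We make this move and repeat.

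Each move freezes a new voter, so eventually no pair is open, and then $H_g=C_g$ for all $g$. Every debt is at most $3p\ln(en^3)$. Observation~\ref{obs:account} gives the result.
\end{proof}

\section{Arbitrary social networks}\label{sec:general}

\begin{theorem}\label{th:main}
For every SN $G$ on $n$ voters and every profile $P$, we have $\tau(G,P)=O(n^{4/3}\log^6n)$.
\end{theorem}

We first outline the proof, ignoring logarithms. We prune the territories so that paths of length $\ell$ suffice, which keeps the final debts near $n\ell$ in total. A single territory may lose $n^2/\ell^2$ links in this way, and we cannot pay that price for every guru. However, if short paths have at most $L$ neighbors, the price drops to $nL/\ell^2$. We will see that $n/L$ moves suffice to halve $L$, and that only about $n/L$ gurus have to be paid for at that point. The total is then $n\ell+n^2/\ell^2$, and we take $\ell$ near $n^{1/3}$.

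One difficulty remains. A move of $g$ creates new starting points for the paths of $g$, which restores their credits. To limit this effect, a guru who needs many paths uses shorter ones and commits several of them at a time.

Throughout, $n$ is large and $\lambda=\lceil\log_2n\rceil$, so that $1+\ln n\le\lambda$.

\subsection{A cut lemma}

\begin{lemma}\label{lem:cut}
Let $\Gamma$ be a graph with at most $n$ vertices and let $b\ge1$ be an integer. Suppose that $|\Nb_\Gamma[T]|\le L$ for every path $T$ of $\Gamma$ with at most $2\lambda b$ edges. Then every vertex $z$ lies in a set $Y$ such that all vertices of $Y$ are at distance less than $2\lambda b$ from $z$, and at most $6L|Y|/(\lambda b^2)$ edges leave $Y$.
\end{lemma}
\begin{proof}
Let $q=\lambda b$ and $\theta=3L/q$. Repeatedly delete a vertex of degree at most $\theta$, and call the remaining graph the \emph{core}. Any vertex set $A$ spans at most $\theta|A|$ non-core edges, as one sees by charging each such edge to its first deleted end. Let $Y_j$ be the set of vertices joined to $z$ by a path with at most $j$ non-core edges.

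For $x\in Y_q$, take a path from $z$ to $x$ with the fewest non-core edges and, subject to this, the fewest edges. Its vertices in any one component of the core form a shortest path of that component. So a core vertex is adjacent to at most three core vertices of the path. If the path had $2q$ or more edges, its first $2q$ edges would pass through at least $q$ core vertices. These would have more than $q\theta/3=L$ neighbors, which is excluded. Hence $x$ is at distance less than $2q$ from $z$.

As $n\le2^\lambda$, some $a\in\{0,b,\dots,(\lambda-1)b\}$ satisfies $|Y_{a+b}|\le2|Y_a|$. The edges leaving $Y_j$ are non-core edges that end in $Y_{j+1}$. For $a\le j<a+b$, these $b$ edge sets are disjoint and are spanned by $Y_{a+b}$. One of them has size at most $2\theta|Y_a|/b\le6L|Y_j|/(\lambda b^2)$, and we take $Y=Y_j$.
\end{proof}

\subsection{The procedure}

Let $\ell$ be a power of two with $n^{1/3}/\lambda\le\ell<2n^{1/3}/\lambda$, and put
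\[
B=3\lambda^3\ell,\qquad\sigma=2^{11}\lambda^3B.
\]
Each non-abstainer $g$ has a \emph{batch size} $k_g$, a power of two that starts at $1$ and never decreases. We will check that $k_g\le\ell$ at all times. Put $t_g=2\lambda\ell/k_g$.

\paragraph{Stages and roots.}
Let $s_0$ be the least integer with $2^{s_0}\ge6n/\ell^2$, so that $1\le s_0\le\lambda$. The procedure runs through the stages $s=\lambda,\lambda-1,\dots,s_0$, and in stage $s$ we write $L=2^s$. At the start of each stage, the set $R_g$ of \emph{roots} of $g$ is reset to $C_g$. A move $(g,S)$ adds $S$ to $R_g$, and a voter who leaves $H_g$ also leaves $R_g$. So roots are followers, and every follower is a root or is adjacent to a frozen root.

For $v\in H_g$ we define two families.
\begin{itemize}
\item A \emph{connector} of $(v,g)$ is the vertex set of a path of $G[H_g]$ from $v$ to a root that has at most $st_g$ edges and contains exactly one root. If $v$ is a root, the only connector is $\{v\}$.
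\item A \emph{witness} of $(v,g)$ is a couple $(T,U)$. Here $T$ is the vertex set of a path of $G[H_g]$ through $v$ with at most $t_g$ edges, and $U\subseteq\Nb[T]\cap(H_g\setminus C_g)$ has size $L/2$.
\end{itemize}
A pair is \emph{heavy} if it has a witness. Within a stage, families of witnesses can only shrink. The stage ends when no pair is heavy. Consequently, throughout each stage,
\begin{equation}\label{eq:inv}
|\Nb[T]\cap(H_g\setminus R_g)|\le L\quad\text{for each path $T$ of $G[H_g]$ with at most $t_g$ edges.}
\end{equation}
Indeed, this is trivial in the first stage. In a later stage it holds at the start because the previous stage has ended, and afterwards $H_g$, $H_g\setminus R_g$ and $t_g$ do not grow.

\paragraph{Epochs and tasks.}
A stage is divided into \emph{epochs}. An epoch that starts with $M\ge1$ heavy pairs ends when at most $M/2$ remain. A stage thus has at most $2\lambda+1\le3\lambda$ epochs. There are two kinds of \emph{tasks}, each with a weight and a credit.
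\begin{itemize}
\item Each pair with $v\in H_g$ has a \emph{plain task} of weight
\[
w(v,g)=\min\{1,e^{D(v,g)/\sigma}/n\}.
\]
Its credit is that of the family of connectors.
\item During an epoch, each heavy pair also has a \emph{heavy task} of weight $\mu=4n/M$. Its credit is the sum of the credits of the family of connectors and of the family of witnesses. A witness is viewed as a subset of two disjoint copies of $\V$, with coefficient $1$ on the copy containing $T$ and coefficient $\alpha=30B/L$ on the copy containing $U$.
\end{itemize}
While an epoch lasts, the heavy tasks have total weight between $2n$ and $4n$. Let $\omega_g$ be the total weight of the tasks of all pairs $(v,g)$ with this $g$. Let $W$ be the sum of $w(v,g)$ over \emph{all} pairs, including those with $v\notin H_g$. Initially $W\le n$, and we will maintain $W\le2n$. This ensures $\sum_g\omega_g\le6n$.

\paragraph{Tidying.}
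At the start of each stage and of each epoch, and after each move, we do the following for every $g$.
\begin{enumerate}
\item While $k_g^2L<\omega_g$, double $k_g$. As $\ell^2L\ge6n$, this keeps $k_g\le\ell$.
\item While some $z\in H_g$ is at distance more than $st_g$ (possibly infinite) from $R_g$ in $G[H_g]$, apply Lemma~\ref{lem:cut} to $z$, with $\Gamma=G[H_g\setminus R_g]$ and $b=\ell/k_g$. Prune the resulting set $Y$.
\end{enumerate}
The lemma applies by \eqref{eq:inv}. The set $Y$ is at distance at least $(s-1)t_g+2$ from $R_g$, so it contains no follower and has no link to a root. The number of links severed is therefore at most
\begin{equation}\label{eq:sever}
6Lk_g^2|Y|/(\lambda\ell^2).
\end{equation}
After tidying, $\omega_g\le k_g^2L$ and every pair with $v\in H_g$ has a connector.

\paragraph{The potential.}
Let $\Phi$ be the sum over all tasks of weight times credit. A connector has at most $3\lambda^2\ell/k_g$ vertices, and so has the path $T$ of a witness. By \eqref{eq:jensen}, a family of connectors has credit at most $B/k_g$, and a family of witnesses has credit at most $B+15B\lambda$. Hence, when $W\le2n$,
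\begin{equation}\label{eq:phi}
0\le\Phi\le2nB+4n(2B+15B\lambda)\le64nB\lambda.
\end{equation}
Let $X$ be the sum of all debt increments made so far, each multiplied by the weight $w$ of its pair just before the move. We write $\Delta$ for the change of a quantity during one move. A move with $|S|\le\sigma$ raises each debt by at most $\sigma$. Since $e^y-1\le2y$ on $[0,1]$, it satisfies
\begin{equation}\label{eq:W}
\Delta W\le2\Delta X/\sigma.
\end{equation}
Our potential is $\Theta=X+4\Phi$. Tidying only shrinks families and removes tasks, so it does not increase $\Theta$. As long as an epoch lasts, the procedure makes a move given by the next proposition and then tidies.

\subsection{Existence of a good move}

\begin{proposition}\label{prop:move}
In a tidied state with $W\le2n$ in which the current epoch has not ended, some move with $|S|\le\sigma$ decreases $\Theta$ by at least $BL$.
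\end{proposition}
\begin{proof}
We give nonnegative \emph{rates} to moves of two kinds.
\begin{itemize}
\item For each $g$ and each $v\in R_g$, the \emph{single move} $(g,\{v\})$ has rate $w(v,g)/L$.
\item A \emph{batch} of $g$ results from $k_g$ independent trials. A trial selects at most one task of $g$. Plain tasks of roots are never selected, and any other task is selected with probability equal to its weight divided by $k_g^2L$. For a selected task we draw a connector, and for a heavy task also a witness $(T,U)$. Let $S$ be the union of the connectors and of the sets $T$ drawn. Each outcome with $S\ne\emptyset$ gives the move $(g,S)$, with rate $k_g$ times its probability.
\end{itemize}
In both cases every component of $G[S]$ contains a root, and $|S|\le6\lambda^2\ell\le\sigma$. The total rate is at most $\sum_g\omega_g/L\le6n/L$. Let $\langle\cdot\rangle$ denote the sum over these moves, weighted by their rates. It suffices to prove that $\langle\Delta\Theta\rangle\le-6nB$. We will use twice the inequality
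\begin{equation}\label{eq:trials}
k\bigl(1-(1-q)^k\bigr)\ge\tfrac12\min\{1,k^2q\}\qquad(k\ge1,\ 0\le q\le1).
\end{equation}

\emph{Step 1: new debts.} For $x\in H_g$, let $f(x,g)$ be the sum over the tasks of $g$ of their weight times $\Pr[x\in\text{connector}]+\Pr[x\in T]$, where the second term is present only for heavy tasks. Put
\[
\pi(x,g)=\sum_{\substack{h:\ h\succ_xg\\ x\in H_h}}\ \sum_{v\in\Nb(x)\cap H_h}w(v,h),\qquad
\Pi=\frac1L\sum_g\sum_{x\in H_g}f(x,g)\pi(x,g).
\]
A move $(g,S)$ has $\Delta X=\sum_{x\in S}\pi(x,g)$. By a union bound, the moves of $g$ with $x\in S$ have total rate at most $f(x,g)/L$. Hence $\langle\Delta X\rangle\le\Pi$.

\emph{Step 2: removal of intermediaries.} We claim that the moves removing $x$ from $H_g$ have total rate at least $\pi(x,g)/(2L)$. Fix $h\succ_xg$ with $x\in H_h$. Split the inner sum in $\pi(x,g)$ as $a+a'$, where $a$ comes from the roots of $h$. The single moves of $h$ at neighbors of $x$ have total rate $a/L$. By \eqref{eq:inv} for the path $\{x\}$, and since $w\le1$, we have $a'\le L$. A trial of $h$ selects the plain task of a neighbor of $x$ with probability $a'/(k_h^2L)$. By \eqref{eq:trials}, the batches in which this happens have total rate at least $a'/(2L)$. All these moves remove $x$ from $H_g$, by Observation~\ref{obs:recip}. Summing over $h$ proves the claim.

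\emph{Step 3: progress on witnesses.} Let $m(u,g)$ be the sum of $\mu\Pr[u\in U]$ over the heavy tasks of $g$, and let $m(u)=\sum_gm(u,g)$. As $|U|=L/2$, we have $\sum_um(u)\ge nL$. For $u\in H_g\setminus C_g$, let $\rho(u,g)$ be the total rate of the moves that remove $u$ from this set. Any batch of a guru $h\succeq_ug$ that draws a witness with $u\in U$ does so. By \eqref{eq:trials},
\[
\rho(u,g)\ge\frac12\sum_{h\succeq_ug}\min\Bigl\{1,\frac{m(u,h)}L\Bigr\}\ge\frac12\min\Bigl\{1,\frac1L\sum_{h\succeq_ug}m(u,h)\Bigr\}.
\]
List the gurus $g$ with $m(u,g)>0$ from best to worst for $u$, and compare with an integral:
\[
\sum_gm(u,g)\rho(u,g)\ge\frac12\int_0^{m(u)}\min\{1,y/L\}\,dy\ge\frac12\Bigl(m(u)-\frac L2\Bigr).
\]
Summing over $u$ gives $\sum_{u,g}m(u,g)\rho(u,g)\ge nL/4$.

\emph{Step 4: the change of $\Phi$.} First keep the weights at their old values, and give credit $0$ to the tasks that disappear. The only families that can grow are the connector families of $g$ during a batch of $g$, since a single move creates no root. Such a batch adds at most $\omega_gB/k_g$ to $\Phi$ through these families. The batches of $g$ have total rate at most $k_g$, so the total contribution to $\langle\Delta\Phi\rangle$ is at most $B\sum_g\omega_g\le6nB$.

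Lemma~\ref{lem:credit} applies to all other families. The surviving connectors and paths $T$ of $g$ avoid the voters removed from $H_g$, and such removals are made only by moves of other gurus. By Step~2, this contributes at most $-\Pi/2$. The surviving sets $U$ avoid the voters removed from $H_g\setminus C_g$. By Step~3, this contributes at most $-\alpha nL/4=-\frac{15}2nB$.

Finally, updating the weights adds at most $B\,\Delta W\le2B\,\Delta X/\sigma$ to $\Phi$, by \eqref{eq:W}. Since $8B\le\sigma$, we conclude that
\[
\langle\Delta\Theta\rangle\le\Bigl(1+\frac{8B}\sigma\Bigr)\Pi+4\Bigl(6nB-\frac\Pi2-\frac{15}2nB\Bigr)\le-6nB.\qedhere
\]
\end{proof}

\subsection{Counting the links with envy}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first check that the procedure is well defined and terminates. Suppose that $W\le2n$ has held before every move so far. Within an epoch, $X$ does not decrease, and each move lowers $\Theta=X+4\Phi$ by at least $BL$. By \eqref{eq:phi} at the start of the epoch, the epoch increases $X$ by at most $256nB\lambda$ and contains at most $256n\lambda/L$ moves. There are at most $3\lambda^2$ epochs in all, so
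\[
X\le768nB\lambda^3\le\sigma n/2.
\]
By \eqref{eq:W}, $W\le n+2X/\sigma\le2n$ also holds after the latest move, before we tidy. By induction it always holds, and the procedure ends with a rational delegation function $d$. We bound the three kinds of envy in Observation~\ref{obs:account}.

\emph{Envy inside a territory.} At the end no pair is heavy. So each $v\in C_g$ has fewer than $2^{s_0-1}<6n/\ell^2$ neighbors in $H_g\setminus C_g$. This accounts for at most $6n^2/\ell^2$ links.

\emph{Debts.} Once a debt reaches $\sigma\ln n$, its pair has weight $1$, and all its later increments are counted in full in $X$. No increment exceeds $\sigma$. Therefore
\[
\sum_g\sum_{v\in C_g}D(v,g)\le n\sigma(1+\ln n)+X=O(n\ell\lambda^7).
\]

\emph{Severed links.} Fix a stage $s$, with $L=2^s$. Call $g$ \emph{awake} if, by the end of this stage, she has made a move or has $k_g>1$.

Suppose that $g$ is not awake. We claim that no link severed from $H_g$ in stage $s$ has an end in the final set $C_g$. During the stage, $C_g=R_g\subseteq\{g\}$ and $t_g$ is constant. If a link is severed, its end $v$ outside the pruned set is at distance at least $(s-1)t_g+1$ from $R_g$. This distance cannot decrease before $g$ makes a move. If $s=s_0$, then $v$ is not a follower at the end. If $s>s_0$, then $v$ is outside $H_g$ after the first tidying of stage $s-1$. This proves the claim.

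So only the awake gurus matter. By the end of stage $s$, the number of moves made is at most $\sum_{s'\ge s}3\lambda\cdot256n\lambda/2^{s'}=O(n\lambda^2/L)$. If $k_g>1$ at that time, its last doubling shows that $k_g^2<4\omega_g^*/L$, where $\omega_g^*$ is the largest value that $\omega_g$ ever takes. The weights $w$ never decrease, and each epoch creates heavy tasks of total weight $4n$. Hence $\sum_g\omega_g^*\le2n+12n\lambda^2$. It follows that, at the end of stage $s$,
\[
\sum_{g\text{ awake}}k_g^2=O(n\lambda^2/L).
\]
The sets pruned from one territory are disjoint. By \eqref{eq:sever}, the links severed in stage $s$ from territories of awake gurus number at most
\[
\frac{6nL}{\lambda\ell^2}\sum_{g\text{ awake}}k_g^2=O(n^2\lambda/\ell^2).
\]

There are at most $\lambda$ stages, so altogether
\[
\envy(d)=O\bigl(n\ell\lambda^7+n^2\lambda^2/\ell^2\bigr)=O(n^{4/3}\log^6n).\qedhere
\]
\end{proof}

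\begin{corollary}
Let $p\ge2$. Over the instances with $n$ voters whose induced paths have at most $p$ vertices, the largest value of $\tau$ is $n\cdot\min\{p,n^{1/3}\}$ up to a factor $O(\log^6n)$. For fixed $p$ it is $\Theta(n\log n)$.
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{th:induced} and~\ref{th:main}. Complete SNs belong to the class, so Theorem~\ref{th:lowcomplete} gives the lower bounds for bounded $p$. For $p\ge9$ and large $n$, apply Theorem~\ref{th:low} with $\ell=\lfloor\min\{p,n^{1/3}\}/9\rfloor$.
\end{proof}

\section{Conclusion and Future Works}

We have measured how far a delegation game can be from having an equilibrium. In the worst case, $\Theta(n\log n)$ links must be cut in a complete SN, and $n^{4/3}$ links, up to logarithmic factors, in an arbitrary SN. The difference comes from long chains of unwilling intermediaries.

Several questions remain. We have not tried to optimize the factor $\log^6n$, and we do not know whether any logarithm is needed in Theorem~\ref{th:main}. Our proof optimizes over exponentially large families of witnesses, so it would be useful to have a polynomial-time algorithm with the same guarantee. Finally, one could ask for the worst case in terms of the maximum degree of the SN, or require the stabilized network to remain connected.

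\begin{thebibliography}{99}

\bibitem{ABM05} D.~J. Abraham, P.~Bir\'o and D.~F. Manlove. ``Almost stable'' matchings in the roommates problem. WAOA 2005.

\bibitem{AHK12} S.~Arora, E.~Hazan and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8, 2012.

\bibitem{BGL19} D.~Bloembergen, D.~Grossi and M.~Lackner. On rational delegations in liquid democracy. AAAI 2019. arXiv:1802.08020.

\bibitem{BCKPS15} A.~Bock, K.~Chandrasekaran, J.~K\"onemann, B.~Peis and L.~Sanit\`a. Finding small stabilizers for unstable graphs. \emph{Mathematical Programming} 154, 2015.

\bibitem{BCG26} M.~Brill, R.~Colley, A.-M. George, G.~Lisowski, G.~Papasotiropoulos and U.~Schmidt-Kraepelin. Cycles in liquid democracy: a game-theoretic justification. arXiv:2607.12610, 2026.

\bibitem{CST23} J.~Chen, A.~Sidford and T.-W. Tu. Entropy regularization and faster decremental matching in general graphs. arXiv:2312.09077, 2023.

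\bibitem{Erd63} P.~Erd\H{o}s. On a problem in graph theory. \emph{The Mathematical Gazette} 47, 1963.

\bibitem{EGP19} B.~Escoffier, H.~Gilbert and A.~Pass-Lanneau. The convergence of iterative delegations in liquid democracy in a social network. SAGT 2019. arXiv:1904.05775.

\bibitem{EGP20} B.~Escoffier, H.~Gilbert and A.~Pass-Lanneau. Iterative delegations in liquid democracy with restricted preferences. AAAI 2020. arXiv:1809.04362.

\bibitem{ET75} S.~Even and R.~E. Tarjan. Network flow and testing graph connectivity. \emph{SIAM Journal on Computing} 4, 1975.

\bibitem{GM26} F.~Glitzner and D.~Manlove. A minimax perspective on almost-stable matchings. arXiv:2601.14195, 2026.

\bibitem{JJST22} A.~Jambulapati, Y.~Jin, A.~Sidford and K.~Tian. Regularized box-simplex games and dynamic decremental bipartite matching. arXiv:2204.12721, 2022.

\bibitem{KS17} Z.~K. Koh and L.~Sanit\`a. Stabilizing weighted graphs. arXiv:1709.01982, 2017.

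\bibitem{LR99} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM} 46, 1999.

\bibitem{NSV21} J.~A. Noel, M.~Suzuki and A.~Vetta. Pirates in Wonderland: liquid democracy has bicriteria guarantees. arXiv:2105.05142, 2021.

\bibitem{ZG21} Y.~Zhang and D.~Grossi. Power in liquid democracy. AAAI 2021. arXiv:2010.07070.

\end{thebibliography}

\end{document}
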